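\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}

\title{Online Learning with Limited Control over the Second Query:\\ Tight Memory Bounds for Interval Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman, Garg, Wang, Woodruff and Zhou showed that a learner who follows one of $n$ experts and observes a second one each day can guarantee regret $\Ot(\sqrt{n|\I|})$ on every interval $\I$ with polylogarithmic memory. Their second query is steered by the losses seen so far. We determine how much of this control can be given up. Say that the second query has \emph{span} $L$ if the rule that chooses it starts afresh every $L$ days. For a learner with $S$ bits of memory, span $L$, and regret $\gamma T$ over all $T$ days, the optimal regret on windows of $W$ days is
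\[
\sqrt{nW}+\min\Big\{\frac{W}{\sqrt L},\ n\sqrt{\frac WS},\ \frac n\gamma\Big\}
\]
up to polylogarithmic factors. The lower bound allows adaptive queries, while the second queries of the matching algorithm do not depend on the losses at all. Hence the optimal interval regret is attainable in polylogarithmic memory with a query schedule that is independent of the input. If the queries are also independent from day to day, then nearly linear memory is necessary. The threshold between the two regimes is at span $T/n$.
\end{abstract}

\section{Introduction}

In online learning with experts, an algorithm follows one of $n$ experts on each of $T$ days and pays that expert's loss. We study the version with two queries. On day $t$ the algorithm \emph{plays} an expert $i_t$, \emph{queries} a second expert $j_t$ at no cost, and sees the losses $\ell^t(i_t),\ell^t(j_t)\in\{0,1\}$. An oblivious adversary has fixed all losses beforehand. The regret on an interval $\I$ of days is
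\[
\Reg(\I)=\sum_{t\in\I}\ell^t(i_t)-\min_{i\in[n]}\sum_{t\in\I}\ell^t(i).
\]
The sliding window model asks for a bound on all intervals of one length $W$. Interval regret asks for a bound on intervals of all lengths at once.

Daniely, Gonen and Shalev-Shwartz \cite{DGS15} proved that good interval regret is impossible without the second query. Lu et al.\ \cite{LZC24} obtained the near-optimal bound $\Ot(\sqrt{n|\I|})$ with it, using linear memory. Braverman, Garg, Wang, Woodruff and Zhou \cite{BGWWZ26} reduced the memory to $\polylog(T)$, building on streaming algorithms for the full-information problem \cite{SWXZ22,PZ23,PR23}. For regret over the whole horizon with one query and polylogarithmic memory, they proved a bound of $\Ot(nT^{2/3})$. This has since been improved to $\Ot(n^{1/3}T^{2/3})$ \cite{BCC26} and to $\Ot(\sqrt{nT})$ in expectation \cite{XWH26}. The memory lower bound $\Omega(\sqrt{nT/S})$ of \cite{SWXZ22} is no larger than what limited feedback already forces. These results suggest that memory hardly matters when queries are few and the adversary is oblivious.

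\paragraph{Control over the second query.}
The algorithm of \cite{BGWWZ26} directs its second query at a pool of experts that have done well in the past. Free observations often come without such control. They may be a random sample, or they may be collected by a monitor that has no access to the learner's state and is restarted periodically. We model this by the \emph{span} $L$ of the second query. Time is cut into periods of $L$ days, and the query may depend only on the coins and query answers of the current period (Definition~\ref{def:span}). Independent uniform queries have span $1$. The plays are not restricted, so the learner can still examine any expert by paying its loss.

\subsection{Our Contributions}

Our first result is a lower bound. It holds even if the query rule is adaptive within each period and differs from one period to the next. Throughout, $n,T,W,L$ are powers of two with $n\le W\le T$.

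\begin{theorem}\label{thm:lower}
There is a constant $c>0$ for which the following holds for all $n\ge4$. Suppose that an algorithm uses $S\ge1$ bits, has a second query of span $L$, and satisfies $\E\,\Reg([T])\le\gamma T$ on every input. Then for some input and some interval $\I$ of length $W$,
\[
\E\,\Reg(\I)\ \ge\ c\sqrt{nW}+\frac{c}{\log W}\cdot\min\Big\{\frac{W}{\sqrt L},\ n\sqrt{\frac WS},\ \frac n\gamma\Big\}.
\]
\end{theorem}

For example, take independent queries, polylogarithmic memory and $\gamma\le1/n$. The regret is then nearly linear on windows of $n^2$ days, where the bound of \cite{BGWWZ26} is $\Ot(n^{3/2})$.

One might conclude that a learner with small memory has to steer its queries. Our second result shows that it does not, which strengthens the main theorem of \cite{BGWWZ26}.

\begin{theorem}\label{thm:nonadaptive}
There is an algorithm with $\polylog(T)$ bits of memory whose second queries do not depend on the losses and which, with high probability, has $\Reg(\I)=\Ot(\sqrt{n|\I|})$ for all intervals $\I$. Its second query has span $T/n$.
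\end{theorem}

The same construction matches the lower bound for all values of the parameters.

\begin{theorem}\label{thm:upper}
For every $L$, every $S\ge\polylog(T)$ and every $\gamma\in[\sqrt{n/T},1]$, there is an algorithm with $S$ bits and a non-adaptive second query of span $L$ such that, with high probability, all intervals $\I$ satisfy
\[
\Reg(\I)=\Ot\Big(\gamma|\I|+\sqrt{n|\I|}+\min\Big\{\frac{|\I|}{\sqrt L},\ n\sqrt{\frac{|\I|}S},\ \frac n\gamma\Big\}\Big).
\]
\end{theorem}

To compare the two bounds, apply Theorem~\ref{thm:upper} with $\min\{\gamma,\sqrt{n/W}\}$ in place of $\gamma$. The regret on $[T]$ is then $\Ot(\gamma T)$, and the regret on windows of length $W$ is within a polylogarithmic factor of Theorem~\ref{thm:lower}. The choice $\gamma=\sqrt{n/W}$ shows that the hypothesis on $\gamma$ in Theorem~\ref{thm:lower} cannot be dropped: a single known window length can be served optimally at any span. The difficulty is to serve several lengths together, and the next statement gives its price.

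\begin{corollary}\label{cor:price}
Let $n\ge4$ and $S\ge\polylog(T)$. The least $\alpha$ for which an algorithm with $S$ bits and span $L$ can guarantee $\E\,\Reg(\I)\le\alpha\sqrt{n|\I|}$ for all $\I$ is
\[
\widetilde\Theta\Big(1+\min\Big\{\Big(\frac nS\Big)^{1/2},\ \Big(\frac{T}{nL}\Big)^{1/6}\Big\}\Big).
\]
\end{corollary}

Up to polylogarithmic factors, the guarantee of \cite{BGWWZ26} is therefore attainable exactly when $S\ge n$ or $L\ge T/n$. We have not optimized the logarithmic factors.

\section{Technical Overview}

\subsection{Obstacles for Existing Approaches}

\paragraph{Pools need adaptive queries.}
The algorithms of \cite{PZ23,PR23,BGWWZ26} keep observing the few sampled experts that survive pruning. A fixed schedule does not know which experts these are. It can watch a random expert for a while, but it has to move on whatever it has seen.

\paragraph{Exploration by playing is too expensive.}
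To notice a change within $W$ days, a one-query algorithm must explore at a fixed positive rate, even when nothing is changing. This makes its long-run regret linear, which is the argument of \cite{DGS15}.

\subsection{The Lower Bound}

We follow \cite{DGS15} in finding a window in which the learner seldom leaves one safe expert. In that window we give another expert an advantage of order $\eps$, but only during periods in which the query rule does not favor that expert. The periods are independent, so in about $nL$ days the second query collects only about $L$ informative samples of each expert. When $\eps^2L$ is small, these samples say little about any single expert, and the learner has to combine evidence across many such stretches. A data processing argument in the style of \cite{Sha14,BGMNW16} shows that $S$ bits carry about $\eps^2LS$ units of information out of a stretch. Finding the planted expert takes $\Omega(n)$ units, hence about $n^2/(S\eps^2)$ days. The plays are fully adaptive, and we handle them separately by recording a sparse random sample of them.

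\subsection{The Algorithm}

\paragraph{Experts pay for their own observation.}
The schedule watches random experts over dyadic intervals. While an expert is watched, we bet on it against a baseline with a stake that starts extremely small, so that failures cost almost nothing. An expert that succeeds has earned a real profit. We spend part of this profit to keep observing the expert, by playing it, after the schedule has moved on. It stays only as long as its earnings cover that cost.

\paragraph{A knockout tournament.}
To bound the memory, the surviving experts meet in a tournament on the dyadic tree. As in \cite{PR23}, we ask what would happen if the best expert were sampled at a given time. If it would lose a match, then its opponent has earned as much in the actual run. The expected number of entry times from which it would win the tournament is at most $n$, because there is only one winner. This recovers a $1/\polylog(T)$ fraction of the baseline's regret.

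\paragraph{Boosting.}
We stack polylogarithmically many layers, each the baseline of the next. Earlier layers have more regret, and they receive geometrically fewer days. The idea of measuring exploration against a reference learner that runs on a thinner random set of days appears in the one-query algorithm of \cite{XWH26}.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. A tilde hides factors polylogarithmic in $T$. A dyadic interval has the form $(k2^h,(k+1)2^h]$. Let $\Lambda=C\log_2T\ge100$ for a large integer constant $C$. High probability means probability $1-T^{-c}$ for any prescribed constant $c$. We take union bounds over $\poly(T\Lambda)$ events of probability $O(2^{-\Lambda})$ without comment. Entropy and divergence are in nats, and Pinsker's inequality reads $\TV^2\le\KL/2$.

\subsection{The Model}

An algorithm carries $S$ bits from one day to the next. It knows the current day, tosses fresh coins each day, and names $i_t$ and $j_t$ before it sees either loss. Computation within a day is free.

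\begin{definition}[Span]\label{def:span}
The \emph{periods} are the dyadic intervals of length $L$. The second query has \emph{span} $L$ if $j_t$ is a function of $t$, the coins tossed in the current period, and the answers $\ell^s(j_s)$ on earlier days $s$ of that period. It is \emph{non-adaptive} if it does not depend on these answers.
\end{definition}

We use the standard lower bound for limited feedback.

\begin{proposition}[\cite{ACFS02,SBCA14}]\label{prop:classical}
For $4\le n\le W$, every algorithm that observes two losses per day has $\E\,\Reg([W])=\Omega(\sqrt{nW})$ on some input, whatever its memory.
\end{proposition}

\subsection{Concentration}

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_k\in[-1,1]$ be adapted to a filtration, let $\E_t$ denote expectation given the past of $Y_t$, and suppose $\E_tY_t^2\le\rho$. For each $\eta\in(0,1]$, with probability at least $1-2e^{-\Lambda}$,
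\[
\Big|\sum_t(Y_t-\E_tY_t)\Big|\le\eta\rho k+\Lambda/\eta .
\]
In particular the deviation is $\Ot(\sqrt{\rho k}+1)$, and if the $Y_t$ are indicators then $\sum_tY_t\le2\rho k+\Lambda$.
\end{lemma}
\begin{proof}
We have $\E_te^{\pm\eta Y_t}\le\exp(\pm\eta\E_tY_t+\eta^2\rho)$. Apply Markov's inequality to the two resulting supermartingales.
\end{proof}

\subsection{The Prod update}

We use the Prod update \cite{CMS07} at several learning rates, as in \cite{DGS15}, with weights rounded up to integers. Let $\mathcal H=\{1/4,1/8,\dots,1/(8T)\}$.

\begin{lemma}\label{lem:prod}
For each $\eta\in\mathcal H$, let a weight be updated by $w_\eta\gets\lceil w_\eta(1+\eta x)\rceil$, where $|x|\le2$ in each of at most $T$ steps. If all weights stay in $[1,e^\Lambda]$, then $\sum x\le9\Lambda\sqrt k$ over any $k$ consecutive steps.
\end{lemma}
\begin{proof}
Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $\eta\sum x-4\eta^2k\le\Lambda$. Choose $\eta\in\mathcal H$ with $1/(8\sqrt k)<\eta\le1/(4\sqrt k)$.
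\end{proof}

\begin{proposition}\label{prop:prod}
Suppose $N\le T$ options receive payoffs in $[-1,1]$, all revealed after each of at most $T$ steps. A deterministic rule with $\Ot(N)$ bits chooses distributions over the options whose mean payoff, over any $k$ consecutive steps, is at least that of every option minus $9\Lambda\sqrt k$.
\end{proposition}
\begin{proof}
Keep weights $w_{e,\eta}$, initially $1$, and give option $e$ probability proportional to $\sum_\eta\eta w_{e,\eta}$. Update $w_{e,\eta}$ with $x$ equal to the payoff of $e$ minus the mean payoff. Only the rounding changes the total weight, so Lemma~\ref{lem:prod} applies.
\end{proof}

\section{A Lower Bound for Queries of Bounded Span}

We now prove Theorem~\ref{thm:lower}. For a small constant $c_0$, put
\begin{equation}\label{eq:eps}
\lambda=\lceil\ln(200nW)\rceil,\qquad
\eps=\frac{c_0}{\lambda}\min\Big\{\frac1{\sqrt L},\ \frac{n}{\sqrt{SW}},\ \frac{n}{\gamma W}\Big\}.
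\end{equation}
If $\eps W<\sqrt{nW}$, the theorem follows from Proposition~\ref{prop:classical}. We therefore assume $\eps^2W\ge n$ and prove a bound of $\eps W/10$. The assumption implies $W\ge nL\lambda$ and $\eps\ge e^{-\lambda}$.

\subsection{The hard distribution}

Under the null distribution $P_0$, all losses are independent. Expert $n$ has mean $1/2-\eps/4$, and every other expert has mean $1/2$. Each play of an expert $i<n$ adds $\eps/4$ to the expected regret against expert $n$. Hence there is a dyadic interval $\I$ of length $W$ with
\begin{equation}\label{eq:quiet}
\E_{P_0}\big|\{t\in\I:i_t\ne n\}\big|\le\frac{4\gamma W}{\eps}\le\frac{4c_0n}{\lambda\eps^2}.
\end{equation}

Call an expert $i<n$ \emph{light} in a period of $\I$ if, under $P_0$, the expected number of second queries to $i$ in that period is at most $16L/n$. In each period, at most $n/16$ of the experts $i<n$ are not light. Call $i$ \emph{eligible} if it is light in at least three quarters of the periods of $\I$. At least $n-1-n/4\ge n/2$ experts are eligible.

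The distribution $P_i$ differs from $P_0$ only in that expert $i$ has mean $1/2-\eps$ during its light periods in $\I$. It is an oblivious input distribution, since lightness depends on the algorithm and not on its coins.

For the analysis, \emph{mark} each play of an expert other than $n$ in $\I$ independently with probability $\kappa=200\eps^2$. Let $\mathcal E_i$ be the event that some play of $i$ is marked. Under any distribution, the expected number of plays of $i$ in $\I$ up to and including the first marked one is at most $1/\kappa$.

\begin{lemma}\label{lem:regret}
If $i$ is eligible and $P_i(\mathcal E_i)\le1/2$, then $\E_{P_i}\Reg(\I)\ge\eps W/10$.
\end{lemma}
\begin{proof}
The expected number of plays of $i$ in $\I$ is at most $1/\kappa+W/2\le0.51W$. The expected loss of the algorithm on $\I$ is therefore at least $W(1/2-\eps/4)-(3\eps/4)\cdot0.51W$. That of expert $i$ is at most $W(1/2-3\eps/4)$. The difference exceeds $\eps W/10$.
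\end{proof}

\subsection{Removing the information in the plays}

Let $Q_i$ be the same process as $P_i$, except that the observed loss of the play is a fair bit whenever $i_t=i\ne j_t$.

\begin{lemma}\label{lem:plays}
$P_i(\mathcal E_i)\le Q_i(\mathcal E_i)+1/10$.
\end{lemma}
\begin{proof}
Stop both processes at the first marked play of $i$. They differ only on plays of $i$ in $\I$, and each such play contributes at most $\KL(\mathrm{Bern}(1/2-\eps)\,\|\,\mathrm{Bern}(1/2))\le4\eps^2$. By the chain rule, the divergence between the stopped processes is at most $4\eps^2/\kappa=1/50$. Apply Pinsker's inequality.
\end{proof}

\subsection{Bounding the information in the queries}

Split $\I$ into $m=\lceil W/(nL\lambda)\rceil\le2W/(nL\lambda)$ \emph{stretches}, each of at most $n\lambda$ consecutive periods. Let $N=32L\lambda$. In each stretch, give every expert $i<n$ a fresh \emph{tape} $X_i\in\{0,1\}^N$.

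Second queries to $i$ during its light periods are answered with successive bits of its tape. If the tape runs out, we record an \emph{overflow} and continue with fair bits. All other observations are generated as in $P_0$, and the play sees the same bit as the query when $i_t=j_t$.

Let $\mu$ be uniform on $\{0,1\}^N$ and let $\nu_0=\mathrm{Bern}(1/2-\eps)^{\otimes N}$. If all tapes have law $\mu$, this process is $P_0$. If the tapes of one expert $i$ have law $\nu_0$, it agrees with $Q_i$ until the first overflow. The next lemma is where the span is used.

\begin{lemma}\label{lem:overflow}
Under $P_0$, an overflow occurs with probability at most $1/200$.
\end{lemma}
\begin{proof}
Fix a stretch and an expert $i$. By Definition~\ref{def:span}, the numbers of queries to $i$ in different periods are independent under $P_0$, and each lies in $[0,L]$. Their sum over the light periods has mean at most $16L\lambda$. By the Chernoff bound, it exceeds $N$ with probability at most $e^{-16\lambda/3}$. Take a union bound over at most $nW$ pairs.
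\end{proof}

Since $\eps^2N$ is small, we can replace $\nu_0$ by a distribution that is pointwise close to $\mu$.

\begin{lemma}\label{lem:smooth}
There is a distribution $\nu$ with $\TV(\nu,\nu_0)\le4e^{-\lambda}$ and $|\nu(x)/\mu(x)-1|\le\zeta$ for all $x$, where $\zeta=O(\eps\lambda\sqrt L)=O(c_0)$. In particular $\zeta\le1/2$ if $c_0$ is small.
\end{lemma}
\begin{proof}
Let $\Sigma(x)=\sum_k(1-2x_k)$ and $A=\{x:|\Sigma(x)|\le2\eps N+\sqrt{2N\lambda}\}$. By Hoeffding's inequality, the complement of $A$ has probability at most $2e^{-\lambda}$ under both $\mu$ and $\nu_0$. Let $\nu=\mu$ outside $A$, and let $\nu=\nu_0\cdot\mu(A)/\nu_0(A)$ on $A$. Both $\nu$ and $\nu_0$ are within distance $2e^{-\lambda}$ of $\nu_0(\cdot\mid A)$. For $x\in A$,
\[
\Big|\ln\frac{\nu(x)}{\mu(x)}\Big|\le2\eps|\Sigma(x)|+4\eps^2N+4e^{-\lambda}
\le16\eps\lambda\sqrt L+256\eps^2L\lambda+4\eps=O(\eps\lambda\sqrt L).\qedhere
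\]
\end{proof}

The following data processing inequality is of the kind used in \cite{Sha14,BGMNW16}.

\begin{lemma}\label{lem:sdpi}
Let $Y$ be a randomized function, with finitely many values, of independent tapes $X_1,\dots,X_{n-1}\sim\mu$. Let $\tau$ be the law of $Y$, and let $\tau_i$ be its law when $X_i\sim\nu$ instead. Then $\sum_i\KL(\tau\,\|\,\tau_i)\le2\zeta^2H(Y)$.
\end{lemma}
\begin{proof}
We have $\tau_i(y)/\tau(y)=1+u_i(y)$, where $u_i(y)=\E[\nu(X_i)/\mu(X_i)-1\mid Y=y]$. Here $|u_i|\le1/2$ and $\E u_i(Y)=0$, so $\KL(\tau\,\|\,\tau_i)\le\E u_i(Y)^2$. Moreover, $|u_i(y)|$ is at most $2\zeta$ times the total variation distance between $\mu$ and the law of $X_i$ given $Y=y$. Pinsker's inequality gives $\E u_i(Y)^2\le2\zeta^2I(X_i;Y)$. By independence, $\sum_iI(X_i;Y)\le H(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q_i'$ be the tape process in which the tapes of $i$ have law $\nu$. Let $\mathcal F_i$ be the event that $\mathcal E_i$ or an overflow occurs. By Lemma~\ref{lem:smooth},
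\begin{equation}\label{eq:tape}
Q_i(\mathcal E_i)\le Q'_i(\mathcal F_i)+4me^{-\lambda}\le Q'_i(\mathcal F_i)+1/50.
\end{equation}

Let $Y_0$ be the memory state at the start of $\I$. Let $Y_s$ consist of the state at the end of stretch $s$, an overflow bit, and the list of experts in the marked plays of that stretch. The transcript $(Y_0,\dots,Y_m)$ determines every $\mathcal F_i$. Given $Y_0,\dots,Y_{s-1}$, the value $Y_s$ is the same randomized function of the tapes of stretch $s$ in all the tape processes.

By \eqref{eq:quiet}, the expected number of marks under $P_0$ is at most $800c_0n/\lambda$. Write each list as a string over $[n]$ terminated by the symbol $n$. This is a prefix code, so under $P_0$,
\[
\sum_{s=1}^mH(Y_s)\le m(S+1+\lambda)+800c_0n\le\frac{6WS}{nL}+800c_0n .
\]
Let $K_i=\KL(P_0\,\|\,Q_i')$, computed on the transcript. The law of $Y_0$ is the same in both processes. The chain rule, Lemma~\ref{lem:sdpi} and \eqref{eq:eps} give
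\[
\sum_iK_i\le2\zeta^2\sum_sH(Y_s)=O\Big(\frac{\eps^2\lambda^2WS}{n}+c_0n\Big)=O(c_0n).
\]
Also $\sum_iP_0(\mathcal E_i)\le800c_0n$. So if $c_0$ is small enough, some eligible $i$ has both $K_i\le1/50$ and $P_0(\mathcal E_i)\le1/10$.

For this $i$, Lemma~\ref{lem:overflow} and Pinsker's inequality give $Q'_i(\mathcal F_i)\le1/10+1/200+1/10$. Then \eqref{eq:tape} and Lemma~\ref{lem:plays} give $P_i(\mathcal E_i)\le1/2$. By Lemma~\ref{lem:regret}, some fixed input in the support of $P_i$ has expected regret at least $\eps W/10$ on $\I$.
\end{proof}

\section{Our Building Block: Betting on a Single Expert}

The algorithm compares an expert with a baseline through the following game. A sequence of at most $T$ values $y\in\{-1,0,1\}$ is fixed. In each step a bettor chooses $\xi\in\{0,1\}$, and it earns and observes only $\xi y$. It should miss little of any upward run, and it should lose little even on very short intervals.

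Our rule has a parameter $\eps\in[T^{-1/2},1/10]$. It combines Prod with an optimistic bonus, as in EXP3.P \cite{ACFS02}. It keeps an integer $v$ and, for each rate $\eta\in\mathcal H$, an integer \emph{guard} $w_\eta$. All of these start at $1$. One more guard has rate $\eps$ and starts at $M=\lceil2\Lambda/\eps^2\rceil$.

\begin{framed}
\noindent\textbf{Algorithm 1: one step of the betting rule.}
\begin{enumerate}
\item Let $A=\sum\eta w_\eta$, summed over all guards, and set
\[
p=\max\Big\{4\eps,\ \frac{\eps v}{\eps v+A}\Big\},\qquad\theta=\frac{\eps(1-p)}{p},\qquad\beta=\frac{\theta v}{A}.
\]
\item Draw $\xi\sim\mathrm{Bern}(p)$. Call the bet \emph{forced} if $\xi=1$ and $p=4\eps$.
\item Let $x=\xi y+4\eps$. Set $v\gets\lceil v(1+\theta x)\rceil$, and $w_\eta\gets\lceil w_\eta(1-\eta\beta x)\rceil$ for every guard.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:bet}
The rule uses $O(\Lambda^2)$ bits and has the following properties.
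\begin{enumerate}
\item[(a)] Over the first $k$ steps, $\sum\xi y\ge-9\eps k-F$, where $F$ is the number of forced bets among them.
\item[(b)] With high probability, $\sum\xi y\ge-10\Lambda\sqrt k-12\eps k$ over any $k$ consecutive steps.
\item[(c)] With high probability, $\sum\xi y\ge\sum y-2\Lambda/\eps$ over any consecutive steps.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|x|\le2$, $\theta\le1/4$ and $0<\beta\le1$, and $\beta=1$ unless $p=4\eps$. Hence
\begin{equation}\label{eq:forced}
\xi y\ge\beta x-4\eps-\mathbf 1[\text{the bet is forced}].
\end{equation}
Before rounding, a step changes the total weight by $\theta vx-\beta Ax=0$. So after $k$ steps the total is at most $M+\Lambda(k+1)\le e^\Lambda$. Every weight stays at least $1$. This proves the memory bound.

For (a), let $k\ge1$. The logarithm of the extra guard grows by at most $\Lambda(k+1)/M\le\eps^2k$ in the first $k$ steps. Thus $-\eps\sum\beta x-4\eps^2k\le\eps^2k$, and \eqref{eq:forced} gives the claim.

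For (b), Lemma~\ref{lem:prod} gives $\sum\beta x\ge-9\Lambda\sqrt k$. Each bet is forced with conditional probability at most $4\eps$, so by Lemma~\ref{lem:conc} at most $8\eps k+\Lambda$ of the bets are forced. Apply \eqref{eq:forced} again.

For (c), use $1+\theta y+4\theta\eps\ge(1+\theta y)(1+3\theta\eps)$. Conditionally on the past,
\[
\E\,\frac{e^{\eps(1-\xi)y}}{1+\theta x}
\le\frac{p(1-\theta y+2\theta^2)+(1-p)(1+\eps y+\eps^2)}{1+3\theta\eps}\le1 .
\]
Indeed, $p\theta=(1-p)\eps$, so the terms linear in $y$ cancel and $2p\theta^2+(1-p)\eps^2\le3\theta\eps$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$ we have $\eps\sum(1-\xi)y\le\Lambda+\sum\ln(1+\theta x)$ on a given interval of steps. The last sum is at most $\Lambda$, because $v$ stays in $[1,e^\Lambda]$.
\end{proof}

\paragraph{Scores and stakes.}
The \emph{score} of a bettor is $U=-\Lambda+\sum(\eps\xi y-\eps^2)$, summed over its steps so far. It is determined by two integers. When observations are free, we multiply each bet by the \emph{stake} $\min\{1,e^U\}$, so that a new bettor risks almost nothing. This is the unbalanced prior used to obtain negligible regret against one distinguished expert \cite{EKMW08,KP11}. Let $\Psi(U)=e^U$ for $U\le0$ and $\Psi(U)=1+U$ for $U\ge0$. The stake is then $\Psi'(U)$.

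\begin{lemma}\label{lem:stake}
If a step changes the score from $U$ to $U'$, then $\Psi'(U)\,\xi y\ge(\Psi(U')-\Psi(U))/\eps$.
\end{lemma}
\begin{proof}
The function $\ln\Psi'$ is nondecreasing and $1$-Lipschitz. Integrating gives $\Psi(U+s)-\Psi(U)\le\Psi'(U)(e^s-1)$ for all real $s$. For $s=\eps\xi y-\eps^2$ we have $e^s-1\le\eps\xi y$.
\end{proof}

\section{Interval Regret with a Non-Adaptive Second Query}

\subsection{The algorithm}

\paragraph{Layers and seats.}
Let $P=2\Lambda^3+1$, $\delta=1/(10\Lambda^2P)$ and $R=\lceil\delta^{-1}\ln T\rceil$. Let $\pi_r=\pi_0(1-\delta)^{-r}$, normalized so that $\pi_1+\dots+\pi_R=1$. Then $\pi_0\le1/T$. There are $R$ layers, and each has $P$ \emph{seats}. When we discuss layer $r$, we write $\rho=\pi_r/P$.

\paragraph{Leagues.}
The \emph{free scales} are the powers of two $B\le\min\{L,T/n\}$. There is also one \emph{paid scale}, the least power of two $B\ge\gamma^{-2}$. For each scale with $\rho B\ge\Lambda$, layer $r$ runs $\Lambda$ \emph{leagues} with parameter $\eps=(\rho B)^{-1/2}$.

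The \emph{nodes} of a league are the dyadic intervals of length at most $nB$. Those of length $nB$ are its \emph{epochs}. For each node length, the league owns an \emph{entry seat} and a \emph{waiting seat}. Thus a league has at most $2\Lambda$ seats, and all the leagues of a layer use at most $P-1$. A seat is empty or holds a \emph{candidate}, which is an expert together with its own copy of Algorithm~1. Candidates come and go by three rules.

\begin{enumerate}
\item \emph{Entry.} At the start of every node $D$ with $|D|\le B$, a new candidate with a uniformly random expert takes the entry seat of length $|D|$. It keeps this seat throughout $D$. We call it the \emph{newcomer} of $D$.
\item \emph{Review.} From the last day of its entry node onward, a candidate is reviewed at the end of each day. If it has been present for $a$ days, it passes when its score satisfies $U\ge20\Lambda(1+a/B)$. Otherwise it is removed.
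\item \emph{Match.} After the reviews, each node that ends on this day holds a match, shortest node first. The contestants are its newcomer and the winners of its two halves, as far as they exist and are still present. The highest score wins, with ties broken by a fixed order on entry nodes, and the losers are removed. The winner of the left half of a node $D$ takes the waiting seat of length $|D|$. The winner of an epoch is removed.
\end{enumerate}

\paragraph{Advice.}
One further seat in each layer is the \emph{advice seat}. It holds a copy of the rule of Proposition~\ref{prop:prod} with two options, ``follow'' and ``ignore''. It refers to a sequence of experts $b_t$ that is shared by all layers. For Theorem~\ref{thm:nonadaptive} we take $b_t=1$, and in Section~\ref{sec:memory} we construct a better sequence. We require that $b_t$ depend only on separate coins and on the dates, queries and answers of earlier \emph{sampling days}, which are defined in step 2 below.

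\begin{framed}
\noindent\textbf{Algorithm 2: day $t$.}
\begin{enumerate}
\item Set $a_t^0=1$. For $r=1,\dots,R$, draw a uniform seat of layer $r$ and a fair coin. Set the \emph{proposal} $a_t^r=a_t^{r-1}$, with two exceptions.
\begin{itemize}
\item The seat holds a candidate with expert $e$. Draw its bet $\xi$. Let $\omega=\Psi'(U)$ in a free league and $\omega=1$ in a paid league. If $\xi=1$ and the coin shows tails, set $a_t^r=e$ with probability $\omega$.
\item The seat is the advice seat. Let $\omega$ be the current probability of ``follow''. If the coin shows tails, set $a_t^r=b_t$ with probability $\omega$.
\end{itemize}
\item Draw the \emph{active layer} $r$ with probability $\pi_r$, and play $i_t=a_t^r$. Its drawn seat is the \emph{active seat}. If this is an occupied entry seat of a free league, query the expert in it. Otherwise query a uniformly random expert. The day is a \emph{sampling day} if the active seat is an advice seat.
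\item Update the active seat only.
\begin{itemize}
\item A candidate completes a step of Algorithm~1, with $y=\ell^t(a_t^{r-1})$ on heads and $y=-\ell^t(e)$ on tails.
\item The advice seat is updated if the coin shows heads and $j_t=b_t$. The payoff of ``follow'' is $d_t=\ell^t(a_t^{r-1})-\ell^t(b_t)$, and that of ``ignore'' is $0$.
\end{itemize}
\item Hold the reviews and matches of all leagues.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:valid}
Algorithm~2 uses only losses that it observes. Apart from the computation of $b_t$, it needs $\polylog(T)$ bits. Its second query is non-adaptive and has span $L$.
\end{lemma}
\begin{proof}
A candidate needs $y$ only when $\xi=1$. On heads, $a_t^{r-1}$ is played. On tails with $\omega=1$, the expert $e$ is played. If $\omega<1$, then the league is free and $U<0$. Such a candidate cannot have passed a review, so it is in its entry seat and $e$ is queried. The advice seat is updated only when $a_t^{r-1}$ is played and $b_t$ is queried.

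Each of the $RP$ seats stores $O(\Lambda^2)$ bits. The query depends only on the day's coins and on the experts in the entry seats of free leagues. Those experts were drawn at the start of nodes of length at most $L$ that contain the current day, hence within the current period.
\end{proof}

For $L=1$ no free league is run, and the queries are independent and uniform. The rest of this section proves the following bound.

\begin{proposition}\label{prop:main}
With high probability, every expert $i$ and every interval $\I$ with $|\I|\ge n$ satisfy $\sum_{t\in\I}(\ell^t(i_t)-\ell^t(i))\le\Ot(f)$, where
\[
f=\sqrt{n|\I|}+\gamma|\I|+\min\Big\{\frac{|\I|}{\sqrt L},\ \frac n\gamma,\ \Big(\sum_{t\in\I}\big(\ell^t(b_t)-\ell^t(i)\big)\Big)^{+}\Big\}.
\]
\end{proposition}

\subsection{The analysis of a league}

Fix a layer $r$. For an interval $\I$, let $G_i(\I)=\sum_{t\in\I}(\ell^t(a_t^{r-1})-\ell^t(i))$ be the regret of the previous layer against expert $i$. When a candidate makes a step, we call $\omega\xi y$ its \emph{profit}.

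We generate the bet of layer $r$ on each day by comparing $p$ with a fresh uniform number. Let $\mathcal C$ denote all randomness other than these numbers and the experts of the newcomers of layer $r$. A layer has no effect on the leagues below it or on the advice, apart from its seat draws. So $\mathcal C$ determines all the proposals $a_t^{r-1}$ and all active seats. Given $\mathcal C$, the leagues of layer $r$ act on disjoint sets of days and are independent.

For a node $D$ with $|D|\le B$ and an expert $i$, the \emph{ghost} $(D,i)$ is the run that the newcomer of $D$ would have until the end of its epoch if its expert were $i$ and it were never removed. Its seat on each day depends only on $D$. On a day $t$ after $D$, it is the waiting seat whose length is that of the smallest node containing $D$ and $t$. Ghosts do not depend on which experts the newcomers of layer $r$ actually draw, and every real candidate follows a ghost until it is removed.

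\begin{lemma}\label{lem:ghost}
With high probability, the following holds for every ghost $(D,i)$ and every interval $\I$ within its run. Let $k$ be the number of its steps in $\I$, and let $\Delta$ be the change of its score. Then $\eps^2k\le2|\I|/B+1$ and
\begin{align}
\Delta&\ge-10\Lambda\eps\sqrt k-13\eps^2k\ \ge\ -11\Lambda(1+|\I|/B),\label{eq:down}\\
\Delta&\ge\eps\rho\,G_i(\I)/2-4\Lambda\qquad\text{if }|\I|\le B.\label{eq:up}
\end{align}
\end{lemma}
\begin{proof}
Recall that $\eps^2\rho=1/B$ and $\eps^2\Lambda\le1$. The ghost makes a step with probability $\rho$ each day, so Lemma~\ref{lem:conc} gives $k\le2\rho|\I|+\Lambda$. This is the bound on $\eps^2k$, and it implies $\eps\sqrt k\le1+|\I|/B$. Given $\mathcal C$, the values $y$ of the ghost are fixed, so Lemma~\ref{lem:bet} applies. Part (b) gives \eqref{eq:down}.

Let $Y_t$ equal $y$ if the ghost makes a step on day $t$, and $0$ otherwise. Given the past and $a_t^{r-1}$, its mean is $\rho(\ell^t(a_t^{r-1})-\ell^t(i))/2$ and its second moment is at most $\rho$. For $|\I|\le B$, Lemma~\ref{lem:conc} with $\eta=\eps$ gives $\eps\sum y\ge\eps\rho G_i(\I)/2-1-\Lambda$. Part (c) gives $\Delta\ge\eps\sum y-2\Lambda-3$, and \eqref{eq:up} follows.
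\end{proof}

We assume the conclusion of Lemma~\ref{lem:ghost} from now on. For a candidate that enters during $\I$, let $\phi$ be the highest score with which it passes a review during $\I$, or $0$ if it passes none. Let $\Phi(\I)$ be the sum of $\phi$ over all such candidates of a league. The function $\Phi$ is nonnegative and is superadditive over partitions of $\I$. The next lemma shows that a league keeps what it has earned.

\begin{lemma}\label{lem:safe}
With high probability, the profit of every league on every interval $\I$ is at least $\Phi(\I)/(2\eps)-\Ot(\sqrt{n|\I|}+\gamma|\I|)$.
\end{lemma}
\begin{proof}
Consider a candidate that enters during $\I$. Let $U$ and $a$ be its score and age at the end of its last day in $\I$. If $\phi>0$, then it passed a review on that day or the day before. A step changes the score by at most $1$, and $B\ge\Lambda$. Hence
\[
U\ge20\Lambda\big(1+(a-1)/B\big)-1\ge11\Lambda(1+a/B).
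\]
By \eqref{eq:down}, $\phi\le U+11\Lambda(1+a/B)\le2U$.

In a free league, Lemma~\ref{lem:stake} bounds the candidate's profit from below by $(\Psi(U)-e^{-\Lambda})/\eps$. Since $\Psi(U)\ge U^+$, this is at least $(\phi/2-e^{-\Lambda})/\eps$, also when $\phi=0$. The terms $e^{-\Lambda}/\eps$ sum to at most $1$ over the at most $2T$ candidates.

In a paid league, a candidate with $\phi>0$ has profit at least $U/\eps\ge\phi/(2\eps)$. For the other candidates we use Lemma~\ref{lem:bet}(a). On each day the league makes a step with probability at most $2\Lambda\rho$, and a forced bet with probability at most $8\Lambda\rho\eps$. By Lemma~\ref{lem:conc}, these candidates lose $\Ot(\eps\rho|\I|+1)$ in total. Finally, $\eps\rho\le B^{-1/2}\le\gamma$.

It remains to consider the at most $2\Lambda$ candidates that entered before $\I$ and are present in it. As $\Psi$ is increasing and $1$-Lipschitz, in either kind of league each of them has profit at least $\min\{0,\Delta\}/\eps\ge-10\Lambda\sqrt k-13\eps k$ on $\I$. Here $k\le|\I|$, and $\eps^2k\le2n+1$ because an epoch has $nB$ days. So each loses $\Ot(\sqrt{n|\I|})$.
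\end{proof}

We next show that a good expert forces some league to earn, whether or not that expert is ever sampled.

\begin{lemma}\label{lem:tournament}
With high probability, for every scale $B$ that is run, every node $J$ and every expert $i$, some league of scale $B$ has $\Phi(J)/(2\eps)\ge\delta\pi_rG_i(J)-120n\sqrt B$.
\end{lemma}
\begin{proof}
\emph{Few entries would win.} Fix a league. For a node $D\subseteq J$ with $|D|\le B$, let $\mathcal A_D$ be the event that the newcomer of $D$ wins the match at $J$ when its expert is changed to $i$ and all other randomness is kept. Given $\mathcal C$, this event is independent of the expert $e_D$ that is actually drawn. The events $\mathcal A_D\cap\{e_D=i\}$ are disjoint, because $J$ has at most one winner. Hence $\sum_D\Pr[\mathcal A_D\mid\mathcal C]\le n$. By Markov's inequality and independence, with probability at least $1-2^{-\Lambda}$ there is a league in which at most $2n$ of the events $\mathcal A_D$ occur. We fix such a league.

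\emph{There are many rich nodes.} Let $u=200\Lambda/(\eps\rho)$. Call a node $D\subseteq J$ \emph{rich} if $|D|\le B$ and $G_i(D)\ge u$. Let $D_1,\dots,D_m$ be the minimal rich nodes, in order of time. They are disjoint. No single day is rich, so each $D_h$ has two halves that are not rich, and $G_i(D_h)<2u$. The rest of $J$ splits into at most $n+m\log_2B$ nodes of length at most $B$, none of them rich. Therefore
\begin{equation}\label{eq:rich}
G_i(J)\le u(\Lambda m+n).
\end{equation}

\emph{Most rich nodes are followed closely by others.} Let $t_h$ be the last day of $D_h$, and let $t_{m+1}$ be the last day of $J$. Call $h\le m$ \emph{good} if $t_{h'}-t_h\le(h'-h)B$ whenever $h<h'\le m+1$. Put $\psi_h=\min_{h'\ge h}(h'-t_{h'}/B)$. The difference $\psi_{h+1}-\psi_h$ is at most $1$ if $h$ is good, and is $0$ otherwise. Since $\psi_{m+1}-\psi_1\ge m-|J|/B$, at least $m-n$ indices are good.

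\emph{Good ghosts pass every review.} Let $h$ be good and let $t\in[t_h,t_{m+1}]$. Let $j\ge1$ be the number of nodes among $D_h,\dots,D_m$ that have ended by day $t$. Then $t\le t_{h+j}$, so the ghost $(D_h,i)$ has age $a\le B+jB\le2jB$. Its run so far consists of $j$ rich nodes and at most $j$ gaps. Apply \eqref{eq:up} to the nodes and \eqref{eq:down} to the gaps. Its score satisfies
\begin{equation}\label{eq:score}
U\ge-\Lambda+96\Lambda j-11\Lambda(j+2j)\ge60\Lambda j\ge20\Lambda(1+a/B).
\end{equation}

\emph{Defeats are charged to real winners.} Suppose that $h$ is good and $\mathcal A_{D_h}$ does not occur. In the modified run, the newcomer of $D_h$ passes its reviews, so it loses a match at some node $D$ with $D_h\subseteq D\subseteq J$. The candidate that beats it is the newcomer of a larger node, or the winner of a half of $D$ that does not contain $D_h$. In both cases the modification does not affect this candidate. It is therefore a contestant at $D$ in the real run, with the same score.

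Let $X_D$ be the score of the real winner of $D$, or $0$ if there is none. By \eqref{eq:score}, $X_D\ge60\Lambda j$, where $j$ counts the nodes among $D_h,\dots,D_m$ that lie in $D$. Different indices $h$ with $D_h\subseteq D$ give different values of $j$. So at most $X_D/(60\Lambda)$ good indices lose at $D$. Nodes of equal length have distinct winners, each of which has just passed a review, so their values $X_D$ sum to at most $\Phi(J)$. There are at most $\Lambda$ lengths. We conclude that
\[
m-n\le2n+\Phi(J)/60 .
\]
With \eqref{eq:rich}, this gives $\Phi(J)\ge60\big(G_i(J)/(\Lambda u)-4n\big)$. The lemma is trivial if $G_i(J)<0$. Otherwise it follows from $30/(\eps\Lambda u)\ge\rho/(10\Lambda^2)=\delta\pi_r$ and $1/\eps\le\sqrt B$.
\end{proof}

\subsection{The analysis of a layer}

On a day when the advice seat of layer $r$ is active, define its profit as $\omega_td_t/2$, where $\omega_t$ is its probability of ``follow'' on day $t$.

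\begin{lemma}\label{lem:advice}
With high probability, on every interval with $|\I|\ge n$ the advice seat has profit at least $\frac\rho2\big(\sum_{t\in\I}d_t\big)^+-\Ot(\sqrt{n|\I|})$.
\end{lemma}
\begin{proof}
Given the past, $b_t$ and $a_t^{r-1}$, the seat is updated on day $t$ with probability $\rho/(2n)$. So there are $\Ot(|\I|/n)$ update days in $\I$. On these days Proposition~\ref{prop:prod} gives $\sum\omega_td_t\ge(\sum d_t)^+-\Ot(\sqrt{|\I|/n})$. By Lemma~\ref{lem:conc}, each of the two sums is within $\Ot(\sqrt{|\I|/n})$ of $\rho/(2n)$ times the corresponding sum over all of $\I$. Multiplying by $n$ proves the stated bound for $\frac\rho2\sum_{t\in\I}\omega_td_t$. By Lemma~\ref{lem:conc} again, the profit is within $\Ot(\sqrt{|\I|})$ of this quantity.
\end{proof}

\begin{lemma}\label{lem:layer}
With high probability, for every $i$ and every $\I$ with $|\I|\ge n$, the total profit of layer $r$ on $\I$ is at least $\delta\pi_rG_i(\I)-\Ot(f)$, with $f$ as in Proposition~\ref{prop:main}.
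\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:safe} and~\ref{lem:advice}, the total profit is at least
\begin{equation}\label{eq:total}
\sum_{\text{leagues}}\frac{\Phi(\I)}{2\eps}+\frac\rho2\Big(\sum_{t\in\I}d_t\Big)^+-\Ot\big(\sqrt{n|\I|}+\gamma|\I|\big).
\end{equation}
All terms but the last are nonnegative, so we may keep whichever of them we like.

Fix a scale $B$. If it is run, split $\I$ into at most $2\Lambda+|\I|/(nB)$ nodes and apply Lemma~\ref{lem:tournament} to each. The leagues of this scale then contribute at least
\[
\delta\pi_rG_i(\I)-\Ot\big(n\sqrt B+|\I|/\sqrt B\big)
\]
to \eqref{eq:total}. The same holds if the scale is not run, since then $\delta\pi_rG_i(\I)\le\rho|\I|\le|\I|\sqrt{\Lambda/B}$.

For the largest free scale $B\le|\I|/n$, the error is $\Ot(\sqrt{n|\I|}+|\I|/\sqrt L)$. For the paid scale it is $\Ot(n/\gamma+\gamma|\I|)$. Finally, $\rho/2\ge\delta\pi_r$ and $\sum_{t\in\I}d_t=G_i(\I)-\sum_{t\in\I}(\ell^t(b_t)-\ell^t(i))$, so the advice term gives the third entry of the minimum in $f$.
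\end{proof}

\subsection{Boosting}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix $i$ and $\I$, and let $\Gamma_r=\sum_{t\in\I}(\ell^t(a_t^r)-\ell^t(i))$. Thus $\Gamma_{r-1}$ is the quantity $G_i(\I)$ of layer $r$.

Condition on the past, on $a_t^{r-1}$, and on the seat and the bet drawn in layer $r$ on day $t$. If the seat holds a candidate with expert $e$, then both $\omega\xi y$ and $\ell^t(a_t^{r-1})-\ell^t(a_t^r)$ have mean $\omega\xi(\ell^t(a_t^{r-1})-\ell^t(e))/2$. If it is the advice seat, the latter difference has mean $\omega_td_t/2$. The layer is active independently with probability $\pi_r$. So its daily profit minus $\pi_r(\ell^t(a_t^{r-1})-\ell^t(a_t^r))$ is a bounded martingale difference. Lemmas~\ref{lem:conc} and~\ref{lem:layer} give
\[
\pi_r(\Gamma_{r-1}-\Gamma_r)\ge\delta\pi_r\Gamma_{r-1}-\Ot(f),
\qquad\text{that is,}\qquad
\pi_r\Gamma_r\le\pi_{r-1}\Gamma_{r-1}+\Ot(f).
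\]
The hidden factor does not depend on $r$, and $\pi_0\Gamma_0\le1$. Hence $\sum_{r=1}^R\pi_r\Gamma_r\le R+R^2\cdot\Ot(f)=\Ot(f)$. The active layer is drawn independently of the day's proposals. By Lemma~\ref{lem:conc}, the regret against $i$ is therefore within $\Ot(\sqrt{|\I|})$ of this sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
Take $L=T/n$, $\gamma=\sqrt{n/T}$ and $b_t=1$. Then $f\le3\sqrt{n|\I|}$. Intervals shorter than $n$ have regret at most $|\I|\le\sqrt{n|\I|}$. Apply Lemma~\ref{lem:valid} and Proposition~\ref{prop:main}.
\end{proof}

\section{Trading Span for Memory}\label{sec:memory}

It remains to turn $S$ bits and the uniform queries of the sampling days into good advice. We use the grouping trick of \cite{PR23} on a coarser time scale.

\begin{lemma}\label{lem:groups}
For $S\ge\polylog(T)$, an advice sequence can be computed with $S/2$ bits such that, with high probability, all $i$ and all $\I$ with $|\I|\ge n$ satisfy
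\[
\sum_{t\in\I}\big(\ell^t(b_t)-\ell^t(i)\big)\le\Ot\big(\sqrt{n|\I|}+n\sqrt{|\I|/S}\big).
\]
\end{lemma}
\begin{proof}
Cut time into \emph{rounds} of $n$ days. Independently across days, a day is a sampling day with query $i$ with probability $1/(Pn)$. In each round, let $\widehat\ell(i)$ be the loss of $i$ on a uniformly chosen such day, or $0$ if there is none. By symmetry,
\[
\E\,\widehat\ell(i)=\frac\chi n\sum_{t\text{ in the round}}\ell^t(i),\qquad\chi=1-\Big(1-\frac1{Pn}\Big)^n\ge\frac1{2P}.
\]
For an expert named at the start of a round, reservoir sampling computes $\widehat\ell(i)$ with $O(\Lambda)$ bits.

Split the experts into $g$ equal groups, where $g$ is the largest power of two with $g\le\min\{n,S/\polylog(T)\}$. On each group, run the algorithm of Theorem~\ref{thm:nonadaptive} with horizon parameter $T$, one step per round, on the losses $\widehat\ell$. These losses are independent of its coins, so they form an oblivious input. Each copy names its two experts at the start of the round. Combine the $g$ plays by Proposition~\ref{prop:prod}, with payoffs $-\widehat\ell$, and let $b_t$ be one sample from the resulting distribution, held for the round. The memory used is $\Ot(g)\le S/2$.

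Over any $k$ consecutive rounds, the distributions have regret $\Ot(\sqrt{nk/g})$ with respect to $\widehat\ell$. In each round, this regret against $i$ has the same conditional mean as $\chi/n$ times the true regret of $b_t$ against $i$. By Lemma~\ref{lem:conc}, the true regret over the $k$ rounds is $\Ot(n\sqrt{nk/g})$. An interval $\I$ consists of $k\le|\I|/n$ complete rounds and at most $2n$ other days. Its regret is therefore $\Ot(n\sqrt{|\I|/g}+n)$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the advice of Lemma~\ref{lem:groups} in Algorithm~2, and apply Lemma~\ref{lem:valid} and Proposition~\ref{prop:main}. Intervals shorter than $n$ are again trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Theorem~\ref{thm:upper} with $\gamma=\sqrt{n/T}$ gives $\alpha=\Ot(1+\sqrt{n/S})$. Next let $a=\max\{1,(T/(nL))^{1/6}\}$ and $\gamma=a\sqrt{n/T}$. Then $\gamma|\I|\le a\sqrt{n|\I|}$. The geometric mean of $|\I|/\sqrt L$ and $n/\gamma$ is also at most $a\sqrt{n|\I|}$. So $\alpha=\Ot(a)$ is attainable.

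Conversely, suppose an algorithm attains $\alpha$. Theorem~\ref{thm:lower} applies with $\gamma=\alpha\sqrt{n/T}$, and it shows first that $\alpha\ge c$. Let $c'=c/\log T$, and let $W$ be the least power of two larger than $nL(\alpha/c')^2$. If $W>T$, then $\alpha=\widetilde\Omega(\sqrt{T/(nL)})$, which together with $\alpha\ge c$ suffices. Otherwise $c'W/\sqrt L>\alpha\sqrt{nW}$, so the minimum in Theorem~\ref{thm:lower} is attained by its second or third entry. The second gives $\alpha\ge c'\sqrt{n/S}$. The third gives $\alpha^2\ge c'\sqrt{T/W}$, and hence $\alpha^3=\widetilde\Omega(\sqrt{T/(nL)})$.
\end{proof}

\end{document}
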